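# Composite Algorithms of Regularized Learning in Banach Spaces: Convergence Characterizes Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the composite algorithm of regularized learning. The algorithm couples two learning problems for linear-functional data by Douglas–Rachford splitting, and it uses for each problem the proximal operator of its own norm. Fix a step size, a relaxation parameter in $(0,2)$, and a Banach space of dimension at least three with a predual. We prove that the algorithm converges for all convex losses if and only if the two norms coincide and come from an inner product. No regularity of the norms is assumed. The main step concerns an arbitrary smooth, strictly convex, non-Euclidean space of dimension three. In such a space we construct a segment and a prism with a common point for which the Douglas–Rachford iteration with nearest-point projections oscillates forever from an open set of initial points. As a consequence, the algorithm fails for support vector regression with five noiseless data in $L_p$ and in $p$-norm reproducing kernel Banach spaces for every $p\neq2$, and in spaces of measures.

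## 1 Introduction

Regularized learning recovers an unknown function by minimizing an empirical risk plus a multiple of a norm. Ye [15] developed its theory in Banach spaces with a predual, with linear functionals as inputs. In [15, Section 3.3] he considers a function described by two models, a black-box model and a white-box model, each with its own data, loss and norm. He proposes to solve the combined problem by calling the two proximal operators alternately in the Douglas–Rachford iteration, and he leaves the theory of these composite algorithms to later work. We ask for which norms this algorithm is correct.

For a single Hilbert norm, convergence is a classical result of Lions and Mercier [9], Eckstein and Bertsekas [6], and Svaiter [13]. For other norms, related results point in both directions. In finite dimensions the proximal point iteration with a non-Euclidean kernel converges along subsequences [8]. Hirschfeld asked whether convergence of von Neumann's alternating algorithm with nearest-point projections characterizes Hilbert spaces, and Stiles [12] and Deutsch [5] showed that it does not; see [2] for the history.

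The closest negative results concern the Bregman Douglas–Rachford method of Ma, Xiao and Zhao [10]. Its resolvents are linked to non-Euclidean proximal operators by a Moreau decomposition [4], [8, Proposition 3.5]. For its application to matrix scaling, Ma found a counterexample to convergence, which is analyzed and supplemented by attracting periodic counterexamples in [16]. Those examples concern one particular kernel, which does not come from a norm. We know of no earlier result that decides the question for norms.

We show that the composite algorithm is correct only in the classical case. The failure occurs for norms arbitrarily close to a Hilbert norm, and also for norms without continuous second derivatives. We obtain in addition a characterization of Hilbert spaces, of the kind Hirschfeld sought, by the Douglas–Rachford iteration for two polyhedra.

**Remark 1.1.** The mechanism is parametric resonance, as in the pumping of a swing. For a segment almost parallel to the axis of a thin prism, the iteration behaves like a slow harmonic oscillator whose stiffness depends on the direction of the residual. The faces of the prism force the residual to grow along one ray and to shrink along another. If these rays are at distance about $\tau$ from a suitable plane, the forcing costs energy $o(\tau)$. Kakutani's theorem on contractive projections supplies a plane for which the gain is of order $\tau$.

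Sections 2 and 3 fix the setting. Theorem 4.1 is the characterization, Theorem 4.2 is the three-dimensional construction, and Theorem 4.3 transfers the construction to support vector regression. All proofs are given in Section 5, and examples follow in Section 6.

## 2 Notations and Preliminaries

All spaces are real, and $a_+:=\max\{a,0\}$.

### 2.1 Predual Spaces and Norming Functionals

Let $\mathcal B$ be a Banach space with predual $\mathcal B_*$ and pairing $\langle\cdot,\cdot\rangle$. For a finite-dimensional subspace $F\subseteq\mathcal B_*$, let $\pi:\mathcal B\to F^*$ be the restriction map. It does not increase norms. By the Hahn–Banach theorem, each element of $F^*$ has a preimage of the same norm.

Let $E$ be finite-dimensional, smooth and strictly convex. Its dual has the same properties. For $u\ne0$, the *norming functional* $J(u)$ is the unique functional of norm one whose value at $u$ is $\|u\|$. The map $J$ is the gradient of the norm. It is continuous, and it is injective on the unit sphere. The nearest-point projection onto a nonempty closed convex subset of $E$ is single-valued and continuous. We call $E$ *Euclidean* if its norm comes from an inner product.

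### 2.2 Two Classical Theorems

**Theorem 2.1** (Kakutani [7]; see also [1]). *If every two-dimensional subspace of a three-dimensional normed space is the range of a linear projection of norm one, then the space is Euclidean.*

**Theorem 2.2** ([3, Corollary 28.3]). *Let $T^b,T^w$ be proper lower semi-continuous convex functions on a Hilbert space such that $\partial T^b+\partial T^w$ has a zero. Let $\theta>0$ and $0<\sigma<2$. Then in the iteration (3.1) below, $(g_k)$ converges weakly, and $(f^b_k)$ converges weakly to a minimizer of $T^b+T^w$.*

## 3 Composite Algorithms in Banach Spaces

### 3.1 The Iteration

The output of each proximal operator is passed to the other, so we place both models on the same space $\mathcal B$. Let $\|\cdot\|_b$ and $\|\cdot\|_w$ be equivalent weakly* lower semi-continuous norms on $\mathcal B$. Each is the dual of an equivalent norm on $\mathcal B_*$.

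A *convex empirical risk* is a function
$$R(f)=\mathbb L\big(\langle f,\xi_1^*\rangle,\dots,\langle f,\xi_N^*\rangle\big),$$
where $\xi_i^*\in\mathcal B_*$ and the multi-loss $\mathbb L:\mathbb R^N\to[0,\infty)$ is convex. The outputs are absorbed into $\mathbb L$. Given two such risks and $\lambda\geq0$, put
$$T^b:=R^b+\lambda\|\cdot\|_b,\qquad T^w:=R^w+\lambda\|\cdot\|_w .$$
We give the proximal operators of [15] their usual metric meaning. For a step size $\theta>0$,
$$\operatorname{prox}_{\theta T^b}(g):=\operatorname*{argmin}_{f\in\mathcal B}\ \theta T^b(f)+\tfrac12\|f-g\|_b^2,$$
and likewise for $T^w$ with $\|\cdot\|_w$. These sets are nonempty by weak* compactness. A *run* of the composite algorithm with relaxation parameter $\sigma$ is any sequence satisfying
$$f_k^b\in\operatorname{prox}_{\theta T^b}(g_k),\qquad f_k^w\in\operatorname{prox}_{\theta T^w}(2f_k^b-g_k),\qquad g_{k+1}=g_k+\sigma(f_k^w-f_k^b).\tag{3.1}$$

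### 3.2 Reduction to the Span of the Data

Although the regularization term depends on all of $f$, the proximal operator is almost determined on the data by a finite-dimensional problem.

**Proposition 3.1.** *Let $F$ and $\pi$ be as in Section 2.1, let $\mathbb L:F^*\to[0,\infty)$ be convex, and let $T=\mathbb L\circ\pi+\lambda\|\cdot\|$. For $g\in\mathcal B$ put $\Phi(c):=\theta\mathbb L(c)+\frac12\|c-\pi g\|^2$. Then every $f\in\operatorname{prox}_{\theta T}(g)$ satisfies*
$$\sqrt{\Phi(\pi f)}\le\sqrt{\min\Phi}+\sqrt2\,\theta\lambda .$$

## 4 Theorems of Composite Algorithms

### 4.1 Characterization Theorem

**Theorem 4.1.** *Let $\dim\mathcal B\ge3$, $\theta>0$ and $0<\sigma<2$. The following are equivalent.*

*(a) For all convex empirical risks $R^b,R^w$, all $\lambda>0$ and every run (3.1), the sequence $(f_k^b)$ converges weakly\* to a minimizer of $T^b+T^w$.*

*(b) The norms $\|\cdot\|_b$ and $\|\cdot\|_w$ coincide and come from an inner product.*

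### 4.2 Oscillation Theorems

For closed convex sets $\mathcal A_1,\mathcal A_2$ with nearest-point projections $P_1,P_2$, let
$$S_\sigma g:=g+\sigma\big(P_2(2P_1g-g)-P_1g\big).$$
This is the iteration (3.1) for indicator functions. It does not involve a step size.

**Theorem 4.2.** *Let $E$ be three-dimensional, smooth, strictly convex and not Euclidean, and let $0<\varrho<1$. There exist $e\in E$, $\zeta_1,\zeta_2\in E^*$, $\delta>0$, $N\in\mathbb N$ and a bounded open set $G\ni-e$ such that the sets*
$$\mathcal A_1:=[-e,e],\qquad \mathcal A_2:=\{y\in E:|\zeta_1(y)|\le\delta,\ |\zeta_2(y)|\le\delta\}$$
*have the following properties.*

*(i) $P_1(\overline G)\subseteq[-e,-\frac34e]$ and $\frac12e\notin\mathcal A_2$.*

*(ii) If $g\in\overline G$ and $|1-\sigma|\le\varrho$, then $S_\sigma^kg\in-G$ for some $1\le k\le N$.*

Since $S_\sigma$ is odd, an orbit starting in $G$ visits both $G$ and $-G$ infinitely often. This happens although the midpoint of $\mathcal A_1$ is an interior point of $\mathcal A_2$.

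We say that $\mathcal B_*$ contains *almost isometric copies* of a space $F$ if, for every $\varepsilon>0$, it has a subspace that is $(1+\varepsilon)$-isomorphic to $F$.

**Theorem 4.3.** *Let $\|\cdot\|_b=\|\cdot\|_w$ be the norm of $\mathcal B$. Suppose that $\mathcal B_*$ contains almost isometric copies of a three-dimensional smooth, strictly convex, non-Euclidean space. Let $0<\varrho<1$ and $f^0\in\mathcal B$. Then there exist $\xi_1^*,\dots,\xi_5^*\in\mathcal B_*$, tolerances $\delta_1,\dots,\delta_5\ge0$, a number $M_0>0$ and a nonempty weakly\* open set $U$ with the following property. Put*
$$R^b(f):=M\sum_{i=1}^3\big(|\langle f-f^0,\xi_i^*\rangle|-\delta_i\big)_+,\qquad R^w(f):=M\sum_{i=4}^5\big(|\langle f-f^0,\xi_i^*\rangle|-\delta_i\big)_+ .$$
*If $\theta M\ge M_0$, $0\le\theta\lambda\le1/M_0$ and $|1-\sigma|\le\varrho$, then every run with $g_0\in U$ satisfies*
$$\liminf_k\langle f_k^b-f^0,\xi_1^*\rangle\le-\tfrac12,\qquad \limsup_k\langle f_k^b-f^0,\xi_1^*\rangle\ge\tfrac12,\qquad\limsup_kR^w(f_k^b)>0 .$$

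These are the losses of support vector regression with noiseless outputs. The function $f^0$ minimizes both risks, in agreement with the assumption of [15] that one exact solution fits both models.

**Corollary 4.4.** *Let $\mathcal B$ be reflexive, smooth and strictly convex, with $\dim\mathcal B\ge3$, and let $0<\sigma<2$. Then $\mathcal B$ is a Hilbert space if and only if $(S_\sigma^kg)$ converges weakly for every $g$ and every two polyhedra with a common point.*

Here a polyhedron is a finite intersection of closed half-spaces.

## 5 Proofs of Theorems

### 5.1 Proof of the Reduction

**Proof of Proposition 3.1.** Let $c$ minimize $\Phi$, and put $m:=\Phi(c)$. Choose $f'$ with $\pi f'=c$ and $\|f'-g\|=\|c-\pi g\|$. Put $a:=\theta\mathbb L(\pi f)+\frac12\|f-g\|^2$, so that $a\ge\Phi(\pi f)$. The minimality of $f$ gives
$$a\le m+\theta\lambda\big(\|f'-g\|+\|f-g\|\big)\le m+\sqrt2\,\theta\lambda(\sqrt m+\sqrt a).$$
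Thus $\sqrt a-\sqrt m\le\sqrt2\,\theta\lambda$. ∎

### 5.2 Construction of Coordinates

In Sections 5.2 and 5.3, $E$ is as in Theorem 4.2. We regard linear coordinates $z,s,t$ on $E$ as elements of $E^*$ and write $v=(s,t)$. Given such coordinates, let $\psi(v)$ be the minimizer of $z\mapsto\|(z,v)\|$, and let $\Psi:=\psi(1,\cdot)$. The function $\psi$ is continuous, and $\psi(cv)=c\psi(v)$ for $c\in\mathbb R$. A nonzero vector lies on the graph of $\psi$ exactly when its norming functional annihilates the $z$-axis. We write $(\Psi')_I$ for the mean of $\Psi'$ over an interval $I$.

**Lemma 5.1.** *Let $\kappa>0$. There exist $0<\Gamma\le\kappa$, $0<\eta\le\kappa\Gamma$, and a sequence of positive numbers $h\to0$, each with its own linear coordinates $(z,s,t)$, such that the following hold.*

*(A) For each $h$ there are $-\eta\le\beta_1<\beta_2\le\eta$ such that, for $\beta\in[\beta_1,\beta_2]$, the functional $\zeta_\beta:=hz+s+\beta t$ is a positive multiple of $J(w_\beta)$, where*
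$$w_\beta=\big(\Psi(\tau_\beta)+hm_\beta,\ 1,\ \tau_\beta\big),\qquad \tfrac34\le\tau_\beta\le\tfrac52,\qquad 1=m_{\beta_1}\le m_\beta\le m_{\beta_2}=1+\Gamma .$$

*(B) The functions $\psi$ are equicontinuous on bounded sets, and the functions $\Psi$ are bounded in $H^1(0,3)$.*

*(C) There are functions $\Lambda\ge0$ with $\omega:=\|\Lambda\|_{L_2(0,3)}\to0$ as $h\to0$ such that*
$$\int_I|\Psi'-(\Psi')_I|\le|I|\inf_I\Lambda\qquad\text{for all intervals }I\subseteq[0,3]\text{ with }|I|\le\sqrt h .$$

**Proof.** *Step 1: the choice of a plane.* By Theorem 2.1, some plane through the origin is not the range of a projection of norm one. Choose coordinates in which it is $\{t=0\}$.

For $\alpha\in\mathbb R$ and $|t|\le t_0$, with $t_0$ small, let $u(\alpha,t)$ be the point of the unit ball at height $t$ that maximizes $\alpha z+s$. Let $H(\alpha,t)$ be the maximum and let $Z(\alpha,t)$ be the $z$-coordinate of $u(\alpha,t)$. The functional $J(u(\alpha,t))$ is a positive multiple of $\alpha z+s+B(\alpha,t)\,t$ for some number $B(\alpha,t)$. By smoothness and strict convexity, $u$ and $B$ are continuous, $H_\alpha=Z$, $H_t=-B$, the function $Z$ increases with $\alpha$, and $B$ strictly increases with $t$.

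The function $\ell:=B(\cdot,0)$ is not affine. Indeed, if $\ell(\alpha)=a\alpha+b$, then by continuity every norming functional of a vector in $\{t=0\}$ annihilates $(-a,-b,1)$. The projection along this vector would then have norm one.

Hence some second difference of $\ell$ is nonzero. After a linear change of $(z,s)$, and a change of the sign of $t$ if necessary, we have $c_0:=2\ell(0)-\ell(1)-\ell(-1)>0$. Put $\Theta(\alpha):=(1-|\alpha|)_+$ and
$$V(t):=\int\Theta(\alpha)\,d_\alpha Z(\alpha,t)=H(1,t)-2H(0,t)+H(-1,t).$$
Then $V'(0)=c_0$, so
$$V(2\tau)-V(\tau)\ge c_0\tau/2\qquad\text{for small }\tau>0.\tag{5.1}$$

*Step 2: regularity for almost every $\alpha$.* The curves $u(\alpha,\cdot)$ are shadow boundaries of the unit ball, whose mean length was studied in [11]. We need the estimate
$$\int_{-2}^2\|Z_t(\alpha,\cdot)\|^2_{L_2(-t_0,t_0)}\,d\alpha<\infty.\tag{5.2}$$
Write the upper part of the unit sphere as $s=-Q(z,t)$. The function $Q$ is strictly convex and $C^1$ in the interior of its domain, and $Q_z(Z(\alpha,t),t)=\alpha$. The compact set
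$$\mathcal R:=\{(z,t):|t|\le t_0,\ Z(-3,t)\le z\le Z(3,t)\}$$
lies in this interior, because the tangent planes at the points $u(\alpha,t)$ are not parallel to the $s$-axis.

Approximate $Q$ in $C^1$, near the convex hull of $\mathcal R$, by smooth functions $Q^n$ with positive definite Hessians. For $|\alpha|\le2$ and large $n$, the equation $Q_z^n(Z^n,t)=\alpha$ has a unique solution with $(Z^n,t)\in\mathcal R$, and $Z^n\to Z$. The substitution $\alpha=Q^n_z(z,t)$ gives
$$\iint|Z_t^n|^2\,d\alpha\,dt\le\iint_{\mathcal R}\frac{(Q^n_{zt})^2}{Q^n_{zz}}\,dz\,dt\le\iint_{\mathcal R}Q^n_{tt}\,dz\,dt .$$
The last integral is bounded because the gradients of the $Q^n$ are bounded. Fatou's lemma and weak lower semi-continuity prove (5.2).

*Step 3: coordinates attached to $\alpha$.* For $|\alpha|\le2$ put
$$s_\alpha:=\frac{\alpha z+s+\ell(\alpha)t}{H(\alpha,0)} .$$
The $z$-axis of the system $(z,s_\alpha,t)$ is spanned by the vector $e_\alpha$ whose original coordinates are $(1,-\alpha,0)$. Let $\psi_\alpha,\Psi_\alpha$ be the functions $\psi,\Psi$ of this system. They are jointly continuous in $\alpha$ and their arguments.

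The function $\rho_\alpha(t):=s_\alpha(u(\alpha,t))$ equals $(H(\alpha,t)+\ell(\alpha)t)/H(\alpha,0)$. It is $C^1$, with $\rho_\alpha(0)=1$ and $\rho_\alpha'(t)\to0$ as $t\to0$, uniformly in $\alpha$. Moreover,
$$\Psi_\alpha\big(t/\rho_\alpha(t)\big)=Z(\alpha,t)/\rho_\alpha(t).$$
Thus (5.2) gives $\int_{-2}^2\|\Psi_\alpha'\|_2^2\,d\alpha<\infty$, where $\|\cdot\|_2$ is the norm of $L_2(0,t_1)$ for a small fixed $t_1$.

For $\epsilon>0$, let $\Lambda_{\alpha,\epsilon}(a)$ be the supremum of $|I|^{-1}\int_I|\Psi_\alpha'-(\Psi'_\alpha)_I|$ over all intervals with $a\in I\subseteq[0,t_1]$ and $|I|\le\epsilon^{1/4}$. It is at most twice the Hardy–Littlewood maximal function of $\Psi_\alpha'$. At Lebesgue points it tends to zero as $\epsilon\to0$. By the maximal inequality in $L_2$ and dominated convergence,
$$\omega_\epsilon^2:=\epsilon+\int_{-2}^2\|\Lambda_{\alpha,\epsilon}\|_2^2\,d\alpha\to0 .$$
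Put
$$W(\alpha):=1+\|\Psi'_\alpha\|_2^2+\omega_\epsilon^{-2}\|\Lambda_{\alpha,\epsilon}\|_2^2,$$
with $W(\alpha):=\infty$ if $\Psi_\alpha\notin H^1(0,t_1)$. Then $\int_{-2}^2W\le C_1$, with $C_1$ independent of $\epsilon$.

*Step 4: two polygons.* Fix a small $\tau>0$ and let $\epsilon\to0$. In the rest of this proof, constants are independent of $\tau$ and $\epsilon$. By averaging over the offset, we find a grid $\alpha_j=\alpha_0+j\epsilon$, $0\le j\le n$, in $[-2,2]$ with $\alpha_0<-1$, $\alpha_n>1$ and $\epsilon\sum_jW(\alpha_j)\le C_1$.

For $t\in\{\tau,2\tau\}$ we construct points $u_j$ at height $t$ such that $J(u_j)$ annihilates $e_{\alpha_j}$ and is positive at $(0,1,0)$. Start with $u_0:=u(\alpha_0,t)$.

Given $u_j$, the functional $J(u_j+le_{\alpha_j})$ is negative at $e_{\alpha_{j+1}}$ for $l=0$. As $l\to\infty$ it tends to $J(e_{\alpha_j})$, which is positive there when $\epsilon$ is small. So it annihilates $e_{\alpha_{j+1}}$ for some $l=l_j(t)>0$. Put $u_{j+1}:=u_j+l_je_{\alpha_j}$. Since $u_j$ is the point of least norm on this line,
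$$0<\|u_{j+1}\|-\|u_j\|\le l_j\,J(u_{j+1})(e_{\alpha_j})=\epsilon\,l_j\,J(u_{j+1})(0,1,0).$$
This gives the positivity needed to continue.

We have $\sum_jl_j=z(u_n)-z(u_0)\le C\|u_n\|$. Summing the last display therefore gives $\|u_j\|=1+O(\epsilon)$ and $\sum_j l_j\le C$. Since $u_j=\|u_j\|\,u(\alpha_j,t/\|u_j\|)$, it follows that $z(u_j)-Z(\alpha_j,t)\to0$ uniformly in $j$. Summation by parts yields
$$\sum_j\Theta(\alpha_j)\,l_j(t)\to V(t).$$

Choose $c>0$ with $c\,(3\max V+C_1)<c_0/2$, and put $\Gamma:=c\tau$. By (5.1), for small $\epsilon$,
$$\sum_j\Theta(\alpha_j)\big[l_j(2\tau)-(1+3\Gamma)l_j(\tau)-\Gamma\epsilon W(\alpha_j)\big]>0 .$$
Hence there is an index $j$ with
$$l_j(2\tau)>(1+3\Gamma)\,l_j(\tau)+\Gamma\epsilon W(\alpha_j).\tag{5.3}$$

*Step 5: normalization.* Put $\alpha:=\alpha_j$ and $\epsilon':=\epsilon/H(\alpha,0)$. Consider the arc of $u(\alpha+\epsilon,\cdot)$ that joins the rays through the two points $u_{j+1}$. Its norming functionals are positive multiples of $\epsilon'z+s_\alpha+\beta t$, where
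$$\beta=\frac{B(\alpha+\epsilon,t)-\ell(\alpha)}{H(\alpha,0)}$$
increases strictly and continuously along the arc. There is $\gamma=\gamma(\tau)>0$, tending to zero with $\tau$, such that for small $\epsilon$ we have $|\beta|\le\gamma$ and $|s_\alpha-1|\le\gamma\tau$ on the arc and at both points $u_{j+1}$.

The function
$$\mu:=\frac{z-\psi_\alpha(s_\alpha,t)}{\epsilon's_\alpha}$$
is continuous on the arc and constant on rays. Its numerator at $u_{j+1}$ is $l_j$. If $\tau$ is small, (5.3) shows that its initial value $\mu_-$ and its final value $\mu_+$ on the arc satisfy
$$\mu_+>(1+\Gamma)\mu_-,\qquad \Gamma W(\alpha)/C\le\mu_+\le C/\epsilon .$$
Put $X:=(\mu_+/(1+\Gamma))^{1/2}$. Take the first point of the arc with $\mu=\mu_+$ and the last point before it with $\mu=X^2$. Between them, $X^2\le\mu\le(1+\Gamma)X^2$.

Our final coordinates are $(z/X,\ s_\alpha,\ t/\tau)$, and $h:=\epsilon'X\le C\sqrt\epsilon$. The chosen subarc gives (A), with $m_\beta=\mu/X^2$ and $\eta:=\gamma\tau$. For small $\tau$ we have $\Gamma\le\kappa$ and $\eta\le\kappa\Gamma$.

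In the final coordinates, $\psi(s,t)=\psi_\alpha(s,\tau t)/X$. The bound $X^2\ge\Gamma W(\alpha)/C$ gives (B). Finally, $\tau\sqrt h\le\epsilon^{1/4}$ for small $\tau$. So (C) holds with $\Lambda(a):=\tau\Lambda_{\alpha,\epsilon}(\tau a)/X$, whose norm is at most $C\omega_\epsilon$. ∎

### 5.3 Proof of the Three-dimensional Oscillation Theorem

Put $K:=20/(1-\varrho)$. We apply Lemma 5.1 with $\kappa$ sufficiently small in terms of $K$, and then take $h$ sufficiently small. The number
$$\eta_1:=3K\eta\le3K\kappa\Gamma$$
is then as small a multiple of $\Gamma$ as we need.

Constants $C$ and the symbol $O(\cdot)$ may depend on $E,\varrho,\Gamma,\eta$, but not on $h$, $\sigma$ or the orbit. The symbol $o(1)$ refers to $h\to0$ and is uniform in the same way. Constants $C_0$ are absolute.

Let $e:=(1,0,0)$, $\zeta_i:=\zeta_{\beta_i}$, $\delta:=Kh(\beta_2-\beta_1)/2$ and $\tilde s:=s+hz$. Then $\delta\le K\eta h$, and
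$$|t(y)|\le Kh,\qquad|\tilde s(y)|\le2K\eta h\le h\qquad\text{for }y\in\mathcal A_2.\tag{5.4}$$

For $g=(z,v)$ put $\hat x:=z-\psi(v)$. Then $P_1g=xe$, where $x$ is the point of $[-1,1]$ nearest to $\hat x$. We write
$$u:=g-xe,\qquad y:=P_2(xe-u),\qquad d:=y-xe,\qquad w:=u+d .$$
Thus $S_\sigma g=g+\sigma d$, and $-w$ is the residual of the second projection.

We also use the functionals
$$q_\beta:=a_\beta t-\tilde s,\qquad a_\beta:=\tilde s(w_\beta)/\tau_\beta\in[\tfrac13,\tfrac32].$$
They satisfy $q_\beta(w_\beta)=0$ and $q_\beta(e)=-h$. We abbreviate $q_i:=q_{\beta_i}$ and $a_i:=a_{\beta_i}$, and put
$$p:=x+\delta/h,\qquad n^i:=q_i(u)/h\quad(i=1,2).$$

**Lemma 5.2.** *(a) For all $\beta\in[\beta_1,\beta_2]$ we have $q_2(w_\beta)\le0\le q_1(w_\beta)$ and $t(y)\,q_\beta(w)\le0$. If $t(g)>0$, then $n^2<n^1$.*

*(b) If $|t(y)|<Kh$, then $w=rw_\beta$ for some $r\in\mathbb R$ and $\beta\in[\beta_1,\beta_2]$.*

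*(c) If moreover $r>0$ and $t(g)>0$, then the step is of exactly one of the following types.*

| Type | Criterion | Properties |
|---|---|---|
| face 1 | $n^1+p<0$ | $\beta=\beta_1$, $\ \zeta_1(d)=-hp$, $\ (a_1+\beta_1)t(d)=-h(n^1+p)$ |
| edge | $n^2+p\le0\le n^1+p$ | $t(d)=0$, $\ \tilde s(d)=-hp$ |
| face 2 | $n^2+p>0$ | $\beta=\beta_2$, $\ \zeta_2(d)=-hp$, $\ (a_2+\beta_2)t(d)=-h(n^2+p)$ |

**Proof.** We first show that if a nonzero vector $f$ satisfies $J(f)=c\zeta_\beta+c't$, then $q_\beta(f)$ and $c'$ have the same sign. Write $f=rw_\beta+f'$ with $\zeta_\beta(f')=0$. Then $\|rw_\beta\|\le\|f\|$ and $q_\beta(f)=(a_\beta+\beta)t(f')$, where $a_\beta+\beta\ge\frac14$. If $f'=0$, then $c'=0$. Otherwise strict convexity gives
$$c't(f')=\|f\|-J(f)(rw_\beta)>0 .$$
This proves the sign rule. It gives $q_2(w_\beta)\le0\le q_1(w_\beta)$ and $q_1(w_{\beta_2})>0$. Hence $a_1>a_2$, and $n^1>n^2$ when $t(g)>0$.

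If $w=0$, the remaining assertions are trivial. Otherwise the optimality of $y$ means that $J(w)=c_1\zeta_1+c_2\zeta_2$, where $c_i>0$ only if $\zeta_i(y)=-\delta$, and $c_i<0$ only if $\zeta_i(y)=\delta$.

If $t(y)>0$, then $\zeta_1(y)<\zeta_2(y)$, so $c_1\ge0\ge c_2$. The sign rule with $c'=c_1(\beta_1-\beta)+c_2(\beta_2-\beta)$ gives $q_\beta(w)\le0$. The case $t(y)<0$ is symmetric. This proves (a).

If $|t(y)|<Kh$, then $|\zeta_2(y)-\zeta_1(y)|<2\delta$, so $c_1c_2\ge0$. Thus $J(w)$ is a multiple of some $\zeta_\beta$, which proves (b).

Let $r>0$, so that $c_1,c_2\ge0$. If $t(y)>0$, then $c_2=0$, $\beta=\beta_1$ and $\zeta_1(y)=-\delta$. If $t(y)<0$, the same holds with the indices exchanged. If $t(y)=0$, then $\zeta_1(y)=\zeta_2(y)=-\delta$. Whenever $\zeta_i(y)=-\delta$, we have
$$\zeta_i(d)=-hp,\qquad q_i(w)=h(n^i+p)+(a_i+\beta_i)t(y).$$
Since $t(d)=t(y)$, the three cases give the three rows of the table. The criteria exclude one another because $n^2<n^1$. ∎

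**Proof of Theorem 4.2.** *Step 1: the set $G$.* Put $\operatorname{gap}(g):=\min_\beta|q_\beta(g)|/a_\beta$. Since $g=w-y+2xe$, Lemma 5.2(a) and (5.4) give
$$|t(y)|\le\operatorname{gap}(g)+9h .$$
If $|t(y)|<Kh$, then Lemma 5.2(b) and the identity $S_\sigma g=w+(\sigma-1)y+(2-\sigma)xe$ give
$$\operatorname{gap}(S_\sigma g)\le\varrho|t(y)|+9h .$$
By the choice of $K$, the inequality $\operatorname{gap}(g)\le(K-10)h$ implies both $|t(y)|<Kh$ and $\operatorname{gap}(S_\sigma g)<(K-10)h$. Define
$$G:=\{g:\ \operatorname{gap}(g)<(K-10)h,\ \ |s|<3h,\ \ |\hat x+1|<\eta\}.$$
This set is open and contains $-e$. On it we have $|z|\le2+C|v|$ and $|t|\le Ch(1+|z|)$. Hence $v=O(h)$, and $G$ is bounded. Assertion (i) holds because $\eta<\frac14$ and $\delta<h/2$.

*Step 2: the equations of motion.* Let $g_0\in\overline G$ and $g_k:=S_\sigma^kg_0=(z_k,v_k)$, with $v_k=(s_k,t_k)$. We attach the index $k$ to the quantities of the $k$-th step. By Step 1, Lemma 5.2(b) applies at every step. We write $\tau_k,m_k$ for the corresponding values of $\tau_\beta,m_\beta$, and put $v_k':=r_k(1,\tau_k)$. Let $\varphi_k:=\sigma hk$. We only consider indices with $\varphi_k\le4$.

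By (5.4), $t(d_k)$ and $\tilde s(d_k)$ are $O(h)$. Hence $t_k$, $r_k$ and $w_k$ are bounded. So is $g_k$, because $g_{k+1}=(1-\sigma)g_k+\sigma(w_k+x_ke)$. It follows that $v_k'-v_k=O(h)$. Define the overshoot and the defect by
$$b_k:=\hat x_k-x_k,\qquad D_k:=(1-\sigma)\psi(v_k)+\sigma\psi(v_k')-\psi(v_{k+1}).$$
Then
$$\hat x_{k+1}=x_k+(1-\sigma)b_k+\sigma hm_kr_k+D_k,\tag{5.5}$$
$$z(d_k)=hm_kr_k+\psi(v_k')-\psi(v_k)-b_k.\tag{5.6}$$
By (B), $D_k=o(1)$. Since $|b_{k+1}|\le|\hat x_{k+1}-x_k|$, we get $|b_k|\le\eta\varrho^k+o(1)$. Now (5.4) and (5.6) give
$$|s_{k+1}-s_k+\sigma hx_k|\le\sigma h\eta_1.\tag{5.7}$$

Let $k_*$ be the first index at which either the inequality
$$|x_k+\cos\varphi_k|+|s_k-\sin\varphi_k|\le\tfrac1{100}\tag{5.8}$$
fails, or $\varphi_k>1$ and $s_k\le0$. Then $\varphi_{k_*}<3.2$. Steps 3 to 5 prove that
$$\sum_{k<k_*}|D_k|=o(1).\tag{5.9}$$
For $\sigma=1$ every $D_k$ vanishes.

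*Step 3: bounds for single defects.* Let $L_0$ be a large constant. If $k<k_*$ and $s_k\le\frac12$, then $|x_k|\ge\frac12$ by (5.8). Thus, near each end of the time interval, $s_k$ is monotone with increments comparable to $h$. In particular the indices $k<k_*$ with $s_k\ge L_0\sqrt h$ form an interval $\mathcal I$.

Among the other indices $k<k_*$, only boundedly many have $|s_k|\in[(j-1)h,jh)$ for any given $j$. Let $\Omega$ be a common modulus of continuity of the functions $\psi$ on a large ball. By homogeneity, these indices contribute at most
$$Ch\sum_{j\le C/\sqrt h}j\,\Omega(C/j)=o(1)$$
to the sum (5.9).

Now let $k\in\mathcal I$. Then $r_k,t_k,t_{k+1}>0$ and $b_k=o(1)$. The slopes $\vartheta_k:=t_k/s_k$ and $\vartheta_{k+1}$ lie within $Ch/s_k$ of $\tau_k$, and hence in $[\frac12,3]$. With $\sigma_k:=\sigma r_k/s_{k+1}=\sigma+o(1)$, we have
$$\vartheta_{k+1}=(1-\sigma_k)\vartheta_k+\sigma_k\tau_k,\tag{5.10}$$
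$$D_k=s_{k+1}\big[(1-\sigma_k)\Psi(\vartheta_k)+\sigma_k\Psi(\tau_k)-\Psi(\vartheta_{k+1})\big].$$
The bracket is unchanged when an affine function is subtracted from $\Psi$. The convex hull of its three arguments has length at most $C|\vartheta_{k+1}-\vartheta_k|$, and at most $\sqrt h$ if $L_0$ is large. Therefore (C) gives
$$|D_k|\le C\Big|\int_{\vartheta_k}^{\vartheta_{k+1}}\Lambda\Big|\le C\omega\,|\vartheta_{k+1}-\vartheta_k|^{1/2}.\tag{5.11}$$

*Step 4: the order of the types.* For $k\in\mathcal I$ put
$$n_k:=\max\{n_k^2,-n_k^1\},\qquad\bar p_k:=\max\{n_k,|p_k|\}+h,\qquad\Delta_k:=x_{k+1}-x_k .$$
Lemma 5.2(a) and $q_i(d_k)=O(h)$ give $n_k\le C$. In a step of type face $i$, the criterion gives $|n_k^i|\le\bar p_k$. So the table shows that $|t(d_k)|+|\tilde s(d_k)|\le Ch\bar p_k$ for every type.

Suppose that $|p_k|\le\frac14$. Then $s_k>\frac12$ and $b_k=0$. By (B) and (5.6),
$$|z(d_k)|\le Ch+C|v_k'-v_k|^{1/2},\qquad|v'_k-v_k|\le Ch\bar p_k+h|z(d_k)| .$$
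Since $h\le\bar p_k$, these inequalities and (5.11) yield
$$|\vartheta_{k+1}-\vartheta_k|\le Ch\bar p_k,\quad|z(d_k)|\le C\sqrt{h\bar p_k},\quad|D_k|\le C\omega\sqrt{h\bar p_k},\quad|\Delta_k|\le Ch+|D_k|.\tag{5.12}$$
If $|p_k|>\frac14$, we use instead that $\Delta_k$ and $z(d_k)$ are $o(1)$. In both cases $|\Delta_k|\le Ch+o(1)\bar p_k$.

We have $u_{k+1}=(1-\sigma)u_k+\sigma w_k-\Delta_ke$. After a step of type face $i$, this gives
$$n^i_{k+1}=(1-\sigma)n_k^i+\Delta_k .$$
After an edge step, it gives $n^i_{k+1}=n^i_k+\sigma p_k+\Delta_k$ for both $i$. Using $n^2_{k+1}<n^1_{k+1}$ in the first case and the edge criterion in the second, we obtain
$$n_{k+1}\le\varrho\bar p_k+|\Delta_k|.\tag{5.13}$$
With $\varrho':=(1+\varrho)/2$, it follows that
$$n_{k+1}-|p_{k+1}|\le\varrho'(n_k-|p_k|)_+-(1-\varrho')|p_k|+Ch .$$

At the beginning of $\mathcal I$ we have $|p_k|>\frac14$. So $n_k-|p_k|$ becomes nonpositive after boundedly many steps, and afterwards it stays below $Ch$. We remove these first steps from $\mathcal I$; they contribute $o(1)$ to (5.9). Then $\bar p_k\le|p_k|+Ch$ on $\mathcal I$. Consequently there is a constant $L$ such that
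$$|p_k|\ge Lh\quad\Longrightarrow\quad\varrho\bar p_k+2|\Delta_k|<|p_k|\ \text{ and }\ |z(d_k)|<|p_k|.\tag{5.14}$$

Call a maximal subinterval of $\mathcal I$ on which $|p_k|\ge Lh$ a *stretch*. By (5.14), $p_k$ has constant sign on a stretch. Suppose the sign is positive. From the second step on, (5.13) and (5.14) give $n_k<p_k$, which excludes face 1. A face 2 step is followed by another one, because
$$|n^2_{k+1}|\le\varrho\bar p_k+|\Delta_k|<p_{k+1}.$$
The negative sign is treated symmetrically. We have proved the following.

> Apart from its first step, a stretch consists of edge steps followed by face steps, where either group may be empty. The face is 1 if $p_k<0$, and 2 if $p_k>0$.

*Step 5: the sum of the defects.* During the edge steps of a stretch, $t_k$ is constant, and
$$s_{k+1}-s_k=-\sigma h\big(p_k+z(d_k)\big)$$
has constant sign by (5.14). So $\vartheta_k$ is monotone. During the face steps, $\tau_k$ is constant, and $|\vartheta_k-\tau_k|$ decays geometrically by (5.10). Apply the first bound in (5.11) to the edge steps and the second bound to the other steps. The sum $D$ of the $|D_k|$ over the stretch then satisfies
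$$D\le C\omega\min\Big\{1,\ \Big(\sum|\vartheta_{k+1}-\vartheta_k|\Big)^{1/2}\Big\}.\tag{5.15}$$

Consider a stretch other than the first. Let $j$ be its number of steps and let $p^*$ be the maximum of $|p_k|$ on it. It begins with $|p_k|\le Ch$, so (5.12) gives
$$\min\{p^*,\tfrac14\}\le Cjh+D .$$
If $p^*>\frac14$, then $jh\ge1/C$, and so $D\le C\omega jh$. If $p^*\le\frac14$, then (5.12) and (5.15) give $D\le C\omega\sqrt{jhp^*}$. Hence $p^*\le Cjh$, and again $D\le C\omega jh$.

The first stretch contributes at most $C\omega$. A step of $\mathcal I$ outside all stretches contributes at most $C\omega h$, by (5.12). There are $O(1/h)$ steps in total, so (5.9) follows.

*Step 6: the gain of energy.* Let $k_1$ be the first index with $x_k=1$, or $k_*$ if that comes earlier. For $k<k_1$ we have $b_k\le0$ and $r_k\ge-Ch$. Hence (5.5) gives
$$|b_{k+1}|\le\varrho|b_k|+|D_k|+Ch^2\qquad\text{for }k+1<k_1 .$$
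By (5.9), $\sum_{k<k_1}|b_k|\le\eta/(1-\varrho)+o(1)$. So, for $k<k_1$, equations (5.5) and (5.7) become
$$\hat x_{k+1}=\hat x_k+\sigma hm_ks_k+D_k',\qquad\sum_{k<k_1}|D_k'|\le\eta_1,\qquad|s_{k+1}-s_k+\sigma h\hat x_k|\le2\sigma h\eta_1.\tag{5.16}$$
The discrete Gronwall inequality gives
$$|\hat x_k+\cos\varphi_k|+|s_k-\sin\varphi_k|\le C_0\Gamma\qquad\text{for }k\le k_1.\tag{5.17}$$
In particular (5.8) holds at $k_1$, and $\varphi_{k_1}>3.1$. Summing the increments of $\hat x_k^2+s_k^2$ by means of (5.16), we get
$$\hat x_{k_1}^2+s_{k_1}^2\ge1+2\sum_{k<k_1}\sigma h(m_k-1)\hat x_ks_k-C_0\eta_1.\tag{5.18}$$
We estimate the sum in three ranges.

- In the first stretch $p_k<0$. Its edge steps keep $t_k=O(\sqrt h)$ constant, so they have $s_k\le2t_k=O(\sqrt h)$. The face steps that follow have $m_k=1$. Thus all terms up to the end of this stretch contribute $o(1)$.

- The first stretch is followed by an index with $|p_k|<Lh$. From there on $\hat x_k\ge-2\eta_1$, by (5.16). So the later negative terms contribute at least $-C_0\eta_1$.

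- The indices with $2\le\varphi_k\le3.1$ lie in one stretch, on which $p_k>0$. By (5.8), $t_k\ge s_k/2>0.44$ at the beginning of this range, while $t_k\le3s_k<0.31$ for $\varphi_k\ge3.05$. Edge steps preserve $t_k$, so all steps with $3.05\le\varphi_k\le3.1$ are of type face 2. They have $m_k=1+\Gamma$, $\hat x_k>0.98$ and $s_k>0.03$. Hence they add at least $\Gamma/400$ to the right side of (5.18).

Since $\eta_1/\Gamma$ is small, we conclude that
$$\hat x_{k_1}^2+s_{k_1}^2\ge1+\Gamma/500 .$$
On the other hand, $|\hat x_{k_1}|\le1+o(1)$ and $s_{k_1}\ge-Ch$. Therefore $s_{k_1}>0$. This shows that $k_1<k_*$ and $x_{k_1}=1$.

*Step 7: the return.* Let $k_1\le k\le k_*$. Summing (5.5) from the last index at which $x=1$, and using (5.9), we obtain $x_k\ge1-o(1)$. Hence $\hat x_k=1+o(1)$, and by (5.7) the number $s_k$ decreases by at least $\sigma h/2$ in each step.

By (5.17), $|\varphi_{k_1}-\pi|+s_{k_1}\le C_0\sqrt\Gamma$. It follows that $|\varphi_{k_*}-\pi|+|s_{k_*}|\le C_0\sqrt\Gamma$, so (5.8) holds at $k_*$. By the definition of $k_*$ and by (5.7), we must have $-3h<s_{k_*}\le0$. Together with Step 1, this gives $g_{k_*}\in-G$. Finally $k_*\le4/((1-\varrho)h)$, which proves (ii). ∎

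### 5.4 Proofs of the Theorems in Banach Spaces

**Proof of Theorem 4.3.** Let $F$ be the given three-dimensional space, and apply Theorem 4.2 to $E:=F^*$. Identify $F$ with a $(1+\varepsilon)$-isomorphic copy in $\mathcal B_*$. This gives a restriction map $\pi:\mathcal B\to E$, and the norm induced on $E$ is within a factor $1+\varepsilon$ of the original one.

Let $\xi_1^*,\xi_2^*,\xi_3^*$ be coordinates on $E$ in which $e=(1,0,0)$. Let $\xi_4^*:=\zeta_1$, $\xi_5^*:=\zeta_2$ and $(\delta_i):=(1,0,0,\delta,\delta)$. As functions of $\pi(f-f^0)$, the two risks vanish exactly on $\mathcal A_1$ and $\mathcal A_2$.

Let $f\in\operatorname{prox}_{\theta T^b}(g)$, and let $c:=\pi(g-f^0)$ range over a bounded set. In Proposition 3.1, estimate $\min\Phi$ by its value at $\pi f^0+P_1c$. This shows that $\theta R^b(f)$ stays bounded and that
$$\|\pi(f-f^0)-c\|\le\|P_1c-c\|+C(\varepsilon+\theta\lambda).$$
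Now let $\theta M\to\infty$ and $\varepsilon,\theta\lambda\to0$. By compactness and the uniqueness of nearest points, $\pi(f-f^0)-P_1c\to0$ uniformly. The same holds for $T^w$ and $P_2$. So, while $c_k:=\pi(g_k-f^0)$ stays in a fixed bounded set, it satisfies $c_{k+1}=S_\sigma c_k$ up to an arbitrarily small error.

The map $S_\sigma g$ is jointly continuous in $(\sigma,g)$. By compactness and Theorem 4.2(ii), there is $\varepsilon_0>0$ such that every exact orbit from $\overline G$ reaches, within $N$ steps, a point whose $\varepsilon_0$-ball lies in $-G$. If $\varepsilon$ is small and $M_0$ is large, the sequence $(c_k)$ stays that close to the exact orbit for $N$ steps. Hence it passes from $G$ to $-G$, and by symmetry from $-G$ to $G$.

Put $U:=f^0+\pi^{-1}(G)$. For $g_0\in U$, the sequence $(c_k)$ visits $G$ and $-G$ infinitely often. At these times $\pi(f_k^b-f^0)$ is as close as we wish to $[-e,-\frac34e]$ or to $[\frac34e,e]$, respectively. Both segments are disjoint from $\mathcal A_2$. This proves the three assertions. ∎

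**Proof of Corollary 4.4.** In a Hilbert space, apply Theorem 2.2. Otherwise $\mathcal B^*$ violates the parallelogram law, so it has a non-Euclidean subspace $F$ of dimension three. This subspace is smooth and strictly convex. Apply Theorem 4.2 to $F^*$ with $\varrho\ge|1-\sigma|$, and take the polyhedra $\pi^{-1}(\mathcal A_1)$ and $\pi^{-1}(\mathcal A_2)$. Since elements of $F^*$ have preimages of the same norm, $\pi$ intertwines the nearest-point projections. Hence $\pi S_\sigma^kg$ does not converge when $\pi g\in G$. ∎

**Proof of Theorem 4.1.** Assume (b). The functions $T^b,T^w$ are continuous, convex and coercive, so $\partial T^b+\partial T^w$ has a zero. Theorem 2.2 gives (a). Now assume that (b) fails.

*Case 1: the norms differ.* Choose $\xi^*\in\mathcal B_*$ whose two squared predual norms $\nu_b,\nu_w$ are different. Put
$$R^b(f):=\tfrac12(\langle f,\xi^*\rangle-1)^2,\qquad R^w(f):=\tfrac12(\langle f,\xi^*\rangle+1)^2 .$$
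The only minimizer of $T^b+T^w$ is $0$. Let $c_k,x_k,y_k$ be the values of $\xi^*$ at $g_k,f_k^b,f_k^w$. For $\lambda\le1$, Proposition 3.1 and the strong convexity of $\Phi$ give
$$\Big|x_k-\frac{c_k+\theta\nu_b}{1+\theta\nu_b}\Big|\le C\sqrt{\lambda(1+|c_k|)},\qquad\Big|y_k-\frac{2x_k-c_k-\theta\nu_w}{1+\theta\nu_w}\Big|\le C\sqrt{\lambda(1+|2x_k-c_k|)},$$
with $C$ independent of $\lambda$ and of the run.

Suppose that $x_k\to0$. For large $k$, the first inequality gives $c_k=-\theta\nu_b+O(\sqrt\lambda)$. Hence $y_k=x_k+(c_{k+1}-c_k)/\sigma=O(\sqrt\lambda)$. The second inequality gives
$$y_k=\frac{\theta(\nu_b-\nu_w)}{1+\theta\nu_w}+O(\sqrt\lambda).$$
For small $\lambda$ this is a contradiction, so no run converges to the minimizer.

In the remaining cases the norms coincide, and $\mathcal B_*$ has a non-Euclidean subspace $F$ of dimension three.

*Case 2: $F$ is smooth and strictly convex.* Apply Theorem 4.3 with $\varrho\ge|1-\sigma|$, large $M$ and small $\lambda>0$.

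*Case 3: $F$ is not strictly convex.* There are distinct unit vectors $a,b\in F$ and a unit vector $u\in\mathcal B$ with $\langle u,a\rangle=\langle u,b\rangle=1$. Put
$$R^b(f):=(1+\langle f,a\rangle/\theta)_+,\qquad R^w(f):=(1-\langle f,b\rangle/\theta)_+ .$$
We have $\frac12\|f-u\|^2\ge\frac12-\langle f,a\rangle$ and $\frac12\|f+u\|^2\ge\frac12+\langle f,b\rangle$. Thus $g_k=u$, $f_k^b=f_k^w=0$ is a run. But $0$ does not minimize $T^b+T^w$ when $2\theta\lambda<\|a-b\|$.

*Case 4: $F$ is not smooth.* There are a unit vector $a\in F$ and distinct unit vectors $u\pm d\in\mathcal B$ with $\langle u\pm d,a\rangle=1$. Put
$$R^b(f):=\big(1+(\theta^{-1}-\lambda)(\langle f,a\rangle-1)\big)_+,\qquad R^w(f):=\big(1-(\theta^{-1}+\lambda)(\langle f,a\rangle-1)\big)_+ .$$
At both points $u\pm d$, the functional $a$ is a subgradient of $\theta T^b$ and of $\frac12\|\cdot\|^2$, and $-a$ is a subgradient of $\theta T^w$. Thus $g_k=2u$, $f_k^b=f_k^w=u+(-1)^kd$ is a run, and $(f_k^b)$ does not converge. ∎

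## 6 Examples of Composite Algorithms

We begin with the non-Hilbert spaces used in [15].

**Example 6.1.** Let $\mathcal B$ be $L_p[0,1]$, $\ell_p$, or a $p$-norm reproducing kernel Banach space of [14], which is isometric to $\ell_p$. If $1<p<\infty$ and $p\ne2$, the predual contains $\ell_q^3$, where $q$ is the conjugate exponent. So Theorem 4.3 applies, however close $p$ is to $2$.

The 1-norm spaces and the space of measures on $\mathbb R^d$ have the preduals $c_0$ and $C_0(\mathbb R^d)$. These contain every $\ell_\infty^n$, and hence almost isometric copies of $\ell_4^3$. The predual of $L_\infty[0,1]$ contains $\ell_{3/2}^3$, spanned by independent stable random variables. Thus in all these spaces the algorithm oscillates from a weakly* open set of initial points, whichever proximal points are selected.

Next, we consider two Hilbert norms.

**Example 6.2.** Let the two models use Sobolev kernels on $\mathbb R^d$ of the same order and with different shape parameters. Their reproducing kernel Hilbert spaces are the same Sobolev space, with different equivalent norms. Case 1 above gives two least-squares risks on a single input functional for which, when $\lambda$ is small, no run converges to the composite minimizer.

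The last example shows that the obstruction cannot be detected with one interpolation condition for each model.

**Example 6.3.** Let $\mathcal B$ be reflexive, smooth and strictly convex, and let $\mathcal A_i=\ker\xi_i^*$ for independent unit functionals $\xi_1^*,\xi_2^*$. Let $u_i$ be the unit vector with $\langle u_i,\xi_i^*\rangle=1$. Then $P_if=f-\langle f,\xi_i^*\rangle u_i$, and
$$c:=\langle u_1,\xi_2^*\rangle\langle u_2,\xi_1^*\rangle\in(-1,1).$$
Put $A:=(2P_2-I)(2P_1-I)$, so that $S_\sigma=(1-\frac\sigma2)I+\frac\sigma2A$. The map $A$ is the identity on $\mathcal A_1\cap\mathcal A_2$. On the complementary plane spanned by $u_1,u_2$, it has determinant $1$ and trace $4c-2$. Its eigenvalues there are either unimodular and different from $1$, or they lie in $(-3-2\sqrt2,0)$. Hence every orbit converges when $0<\sigma\le2-\sqrt2$, whatever the norm.

## 7 Final Remark

Our results concern the iteration proposed in [15] for computing composite solutions. They do not affect the theorems of that article about the regularized minimizers themselves. Weak* compactness suffices for the existence of those minimizers, but Douglas–Rachford splitting with metric proximal operators needs one common inner product. The obstruction already lies in the span of three input functionals, and it occurs for convex Lipschitz losses and consistent data.

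Two questions are not settled here. The first is the case of dimension two, where Kakutani's theorem does not apply and our construction has no analogue. The second concerns parameters chosen after the problem. The sets of Theorem 4.2 defeat every relaxation parameter in a prescribed compact subinterval of $(0,2)$. We have not shown that a single pair of sets defeats all $\sigma\in(0,2)$ at once.
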